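# A Short Convergence Proof for a Relaxation-Type Sampling Method on Markov Random Image Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Suwa and Sugimoto on their Metropolis-like sampler. The Gibbs distribution is stationary for this inhomogeneous Markov chain, and the chain converges to it uniformly in the initial distribution. As in the original proof, the image space is finite, the time-dependent coefficient is bounded, and the present gray-level is among the candidates at each step. We observe that one sweep of sufficiently small random numbers paints every image with the same constant gray-level. The argument quotes no convergence theorem, treats raster and random scanning together, and yields an explicit geometric bound.

## 1 Introduction

In this paper, we revisit a method for sampling from a Markov random field (MRF).

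Suwa and Sugimoto [1] modified the Metropolis algorithm so that its proposals favor gray-levels which are rarer in the present image than in a reference image. The strength of this preference changes with time. Their Theorem 1 states that the Gibbs distribution remains stationary. Their proof also establishes strong ergodicity, that is, uniform convergence to this distribution from any starting time. It depends on general criteria for weak and strong ergodicity [2].

A shorter proof can be assembled from standard material. One checks detailed balance as in Hastings [3], and bounds the transition probabilities of a whole sweep from below, as Geman and Geman [4] did for the Gibbs sampler. One then proves and iterates Doeblin's contraction inequality (see [5, Section 1.3] for a recent account). This is the simplest earlier route that we know.

Our proof needs neither the estimate for a sweep nor the contraction inequality. We bound a single entry in each row of the one-step matrix, and use it to simulate the sampler so that a certain event erases the initial image. That event involves only independent uniform random numbers, so its probability can be written down at once.

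The ideas behind this argument are classical. The stationarity computation is that of Hastings [3], and the comparison of two runs goes back to Doeblin [6]. Coalescence under shared random numbers underlies the method of Propp and Wilson [7], and is studied for spin systems in [8]. Random scanning is related to a fixed order of updates in [9]. Our contribution is the reduction of the theorem of [1] to these ideas, and we claim no new general technique.

## 2 Gibbs Random Image Model

Let $S$ be a lattice of $n=MN$ sites, let $\Lambda=\{\lambda_1,\dots,\lambda_K\}$ be the gray-levels, and let $\Omega=\Lambda^S$ be the set of images. An energy $U:\Omega\to\mathbb R$ defines the Gibbs distribution

$$
p(x)=\frac{e^{-U(x)}}{Z},\qquad Z=\sum_{x\in\Omega}e^{-U(x)}. \tag{1}
$$

We write $x^{s,\lambda}$ for the image obtained from $x$ by putting the level $\lambda$ at the site $s$. The largest change of energy caused by such an operation is

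$$
\Delta=\max_{x,s,\lambda}|U(x^{s,\lambda})-U(x)|.
$$

Let $s_0,s_1,\dots$ list the sites in raster order, repeated with period $n$. Any $n$ consecutive terms contain every site. For a vector $v$ on $\Omega$, put $\|v\|=\sum_x|v(x)|$.

## 3 Sampling from a MRF

Let $\pi(\lambda;x)$ be the relative frequency of $\lambda$ in $x$, and let $\pi_o$ be a prescribed distribution on $\Lambda$. The sampler is guided by

$$
y_s(x)=\pi_o(x_s)-\pi(x_s;x)\in[-1,1].
$$

It also uses a positive increasing function $f_g$, its reciprocal $f_a=1/f_g$, and coefficients $0\le a(t)\le B$. As in the proof in [1], the bound $B$ does not depend on $t$.

### 3.1 The Metropolis-Like Sampling Method

At time $t$, the site $s$ is selected with probability $q_t(s)$, where $q_t(s_t)\ge q$ for a constant $q>0$. This includes raster scanning ($q=1$) and uniform random scanning ($q=1/n$).

If $z$ differs from $x$ exactly at $s$, the generation and acceptance probabilities are

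$$
G_t(x,z)=q_t(s)\,\frac{f_g(a(t)y_s(z))}{\alpha_{t,s}(z)}, \tag{2}
$$

$$
A_t(x,z)=\min\left[1,\ \frac{p(z)\,f_a(a(t)y_s(z))\,\alpha_{t,s}(z)}{p(x)\,f_a(a(t)y_s(x))\,\alpha_{t,s}(x)}\right], \tag{3}
$$

and the transition probability is $P_t(x,z)=G_t(x,z)A_t(x,z)$. Both $G_t$ and $P_t$ vanish on pairs differing at two or more sites. Their diagonal entries are chosen to make each row sum to one. Thus $G_t(x,x)$ is the probability of proposing no change, and $P_t(x,x)\ge G_t(x,x)$.

The normalizing constant is not displayed in [1], but inequality (A7) of that paper uses it as a sum over all candidates, including the present one. Accordingly,

$$
\alpha_{t,s}(z)=\sum_{\lambda\in\Lambda}f_g\big(a(t)y_s(z^{s,\lambda})\big). \tag{4}
$$

Other conventions are treated at the end of the APPENDIX.

The sum (4) does not depend on $z_s$, and each of its $K$ terms lies between $f_g(-B)$ and $f_g(B)$. Hence, whenever $x$ and $z$ agree outside $s_t$, including the case $z=x$,

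$$
G_t(x,z)\ \ge\ c\equiv\frac{q\,f_g(-B)}{K f_g(B)}>0. \tag{5}
$$

**Theorem 1.**

*The sampler (2)–(4), with $0\le a(t)\le B$ and $q_t(s_t)\ge q>0$, satisfies $pP_t=p$ for every $t$. Moreover, put $\varepsilon=ce^{-\Delta}$. For every distribution $p_0$ on $\Omega$ and all $t\ge t_0\ge0$,*

$$
\|p_0P_{t_0}P_{t_0+1}\cdots P_{t-1}-p\|\ \le\ 2\,(1-\varepsilon^n)^{\lfloor (t-t_0)/n\rfloor}. \tag{6}
$$

*In particular, the chain is strongly ergodic, and its limit is the Gibbs distribution (1).*

The APPENDIX contains the proof.

## 4 Comparison of the Proofs

All three proofs discussed in Section 1 use detailed balance and a lower bound on one-step probabilities. TABLE 1 lists what each needs in addition.

**TABLE 1 Remaining Steps of the Proofs**

| Proof | Remaining steps |
|---|---|
| Suwa and Sugimoto [1] | Paths to a central state; a bound on a matrix product; a bound on its ergodicity coefficient; a weak ergodicity criterion; irreducibility and aperiodicity; a strong ergodicity criterion |
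| Contraction argument | A bound on the matrix product for a sweep; a contraction inequality; iteration over sweeps and leftover steps |
| This paper | $n$ consecutive small random numbers erase the image, so two runs agree with high probability |

The saving over [1] is large. The saving over the contraction argument, which is already short, is more modest: its three steps become one observation about sample paths.

The path and irreducibility arguments in [1] take every single-site change to be available at every time, which is the case of random scanning. Our proof also covers raster scanning, with no additional step.

## 5 Conclusions

We proved stationarity and strong ergodicity for the sampler of [1] directly from its transition probabilities. The coefficient $a(t)$ enters only through its bound $B$, so the inhomogeneity of the chain requires no separate theory. The bound (6) is explicit, but it is too weak to predict running times for images of practical size.

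## APPENDIX

**(Proof of Theorem 1)**

First, we prove stationarity. Multiply (2) by (3) and use $f_gf_a=1$. For $z\ne x$, this gives

$$
p(x)P_t(x,z)=\min\{\,p(x)G_t(x,z),\ p(z)G_t(z,x)\,\}. \tag{A1}
$$

The right side is symmetric in $x$ and $z$. Hence $\sum_xp(x)P_t(x,z)=\sum_xp(z)P_t(z,x)=p(z)$.

Next, every image $x$ satisfies

$$
P_t(x,x^{s_t,\lambda_1})\ge\varepsilon. \tag{A2}
$$

This follows from (A1) and (5) if the two images differ, and from $P_t(x,x)\ge G_t(x,x)\ge c$ if they coincide.

Now simulate the chain with independent uniform numbers $u_t\in[0,1)$. To move from $x$ at time $t$, cut $[0,1)$ into intervals of lengths $P_t(x,z)$, $z\in\Omega$, and go to the image whose interval contains $u_t$. Place the interval of $x^{s_t,\lambda_1}$ first and the others in a fixed order. By (A2), if $u_t<\varepsilon$, the step paints $s_t$ with $\lambda_1$ and changes nothing else. Therefore **$n$ consecutive numbers below $\varepsilon$ turn every image into the constant image $\lambda_1$.**

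Finally, start two runs at time $t_0$, with $X(t_0)\sim p_0$ and $Y(t_0)\sim p$ chosen independently of these numbers, and drive both with the same numbers. By stationarity, $Y(t)\sim p$. After $n$ consecutive numbers below $\varepsilon$, the runs coincide forever. Between $t_0$ and $t$ there are $k=\lfloor(t-t_0)/n\rfloor$ disjoint blocks of $n$ numbers. Independently of the others, each block lies entirely below $\varepsilon$ with probability $\varepsilon^n$. Thus

$$
\sum_z\big|\Pr[X(t)=z]-\Pr[Y(t)=z]\big|\ \le\ 2\Pr[X(t)\ne Y(t)]\ \le\ 2(1-\varepsilon^n)^k,
$$

which is (6). ∎

**(Remarks on the normalizing constant)**

These remarks are not needed for Theorem 1. They show how far it depends on the convention (4).

The proof uses the generation probabilities only through (A1) and (5). Identity (A1) holds whenever $\alpha_{t,s}(z)$ in (2) and (3) denotes the normalizer of the move $x\to z$, and $\alpha_{t,s}(x)$ denotes that of the reverse move.

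(i) *All frequencies are read from one image.* Suppose that $\alpha_{t,s}(z)=\sum_\lambda f_g(a(t)[\pi_o(\lambda)-\pi(\lambda;z)])$. Since $\pi(\lambda;z)\le\pi(\lambda;z^{s,\lambda})$, this sum is at least (4), so the diagonal of $G_t$ can only increase. The sum is still at most $Kf_g(B)$. Hence (5) holds, and the proof is unchanged.

(ii) *The site and the level are drawn together.* Suppose that the factor $q_t(s)$ is omitted and the weights $f_g(a(t)y_s(x^{s,\lambda}))$ are normalized over all $nK$ pairs $(s,\lambda)$. Then (5) holds with $q=1/n$, and the proof is again unchanged.

(iii) *The present level is omitted from (4).* Then (A1) and stationarity persist, and (5) holds for $z\ne x$.

For $K\ge3$, the bound (6) also persists. At each step of the simulation, replace $\lambda_1$ by the first level which neither run has at $s_t$. Given the past, each run still moves according to $P_t$. If $u_t<\varepsilon$, both runs receive that level at $s_t$ and nothing else changes. So $n$ consecutive such steps make the runs equal, and equal runs remain equal.

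For $K=2$, convergence can fail under this convention. If $U$ is constant, every step flips one site, so the parity of the number of sites with level $\lambda_1$ alternates. Related failures of the binary Metropolis algorithm are well known [10]. Thus the inclusion of the present level, used in [1] and here, cannot be dropped in general.
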